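# The Minimum Learning Rate of AvaGrad

Claude

*Autonomous unpublished manuscript*

## Abstract

AvaGrad rescales the parameter-wise learning rates of Delayed Adam to a fixed norm, in order to separate the learning rate $\alpha$ from the adaptability parameter $\epsilon$. We ask whether $\epsilon$ can then be dropped. Using a new monotone quantity for adaptive methods, we prove a dichotomy for full-batch AvaGrad with $\epsilon=0$, no momentum, and steps small enough to ensure descent. From almost every initial state, it either approaches a generic minimizer at rate $\sqrt{\beta_2}$ or faster, or does not converge to it at all. AvaGrad therefore has a *minimum* learning rate, which we identify exactly by a semidefinite program. For small positive $\alpha$ and $\epsilon$, we show that AvaGrad takes $(K+o(1))/(\alpha\epsilon\sqrt d)$ steps on a quadratic, with $K$ explicit. No other normalization can remove the factor $1/\epsilon$ while staying clear of the edge of stability.

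## 1 Introduction

Adaptive methods divide each coordinate of the update by a running estimate of the size of its gradient, plus a constant $\epsilon$. This constant caps the parameter-wise learning rates, which would otherwise grow without bound as the gradients vanish.

AvaGrad (Savarese et al., 2019) appears to need no such cap. Its vector of learning rates always has norm $\alpha\sqrt d$, so with exact gradients, no momentum and small $\alpha$, it is a descent method even at $\epsilon=0$. In one dimension it is gradient descent. Yet its known convergence guarantee is of order $1/(\epsilon\sqrt T)$. This raises a question: *does AvaGrad still need $\epsilon$, and for which learning rates does it converge without it?*

The answer reverses the usual rule that smaller steps are safer. The coordinates share a fixed budget of learning rate, and the one with the smallest gradients receives the most. It then shrinks its gradient further and receives more still. The others escape this only if they all converge faster than the optimizer forgets. We make this precise:

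- **A monotone quotient.** Section 4 introduces a scale-invariant quantity that decreases along Delayed Adam on every positive definite quadratic, under any sufficiently stable schedule.

- **Fast or never.** Section 5 proves the dichotomy for general smooth objectives. If the Hessian at the minimizer is $H$, the threshold learning rate is
$$\alpha_c=\frac{1-\sqrt{\beta_2}}{\sqrt d}\,\min\big\{\|a\| : \operatorname{diag}(a)\succeq H^{-1}\big\}. \tag{1}$$
Below $\alpha_c$ the basin of the minimizer has measure zero. Above $\alpha_c$ it contains an open set.

- **The price of a small $\epsilon$.** Section 6 gives the exact asymptotic iteration count on quadratics, with momentum and small noise allowed. It depends on $\alpha$ and $\epsilon$ only through their product. We also prove $1/\epsilon$ lower bounds for arbitrary normalizations, with or without the delay.

## 2 Preliminaries

### 2.1 Notation

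Products, quotients, roots and absolute values of vectors are element-wise. We write $\|\cdot\|$ for the Euclidean norm and $\|w\|_H^2=w^\top Hw$. The subscript $t$ denotes time and $i$ a coordinate. Throughout, $d\ge2$ and $\beta=\beta_2\in(0,1)$.

A matrix $H\succ0$ is *generic* if $Hs$ has no zero entry for any $s\in\{\pm1\}^d$. This excludes finitely many hyperplanes of matrices, and holds for every diagonal $H\succ0$.

### 2.2 Normalized Adaptive Methods

Let $g_t=\nabla f(w_t)$, and let $\hat g_t$ be the gradient that the method observes. We consider the updates
$$m_t=\beta_1m_{t-1}+(1-\beta_1)\hat g_t,\qquad v_t=\beta v_{t-1}+(1-\beta)\hat g_t^2,\qquad w_{t+1}=w_t-c_t\,\frac{m_t}{b_t}, \tag{2}$$
where $c_t>0$ is a scalar. The method is *delayed* if $b_t=\sqrt{v_{t-1}}+\epsilon$ and *undelayed* if $b_t=\sqrt{v_t}+\epsilon$. Its *effective learning rates* are $a_t=c_t/b_t$. AvaGrad is the delayed method with
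$$c_t=h(b_t),\qquad h(b)=\frac{\bar\alpha}{\|1/b\|},\qquad \bar\alpha=\alpha\sqrt d,$$
so that $\|a_t\|=\bar\alpha$.

On a quadratic with Hessian $H$, we call a step *$\sigma$-stable* if $c_tH\preceq\sigma\operatorname{diag}(b_t)$. Equivalently, the preconditioned Hessian has no eigenvalue above $\sigma$. Without momentum, the edge of stability is $\sigma=2$.

## 3 Related Work

Savarese et al. (2019) introduced Delayed Adam and AvaGrad. Their bound grows linearly in $1/\epsilon$ in the worst case, and their minibatch experiments show little interaction between $\alpha$ and $\epsilon$ for AvaGrad. Delays also underlie AdaShift (Zhou et al., 2019) and ADOPT (Taniguchi et al., 2024). Crawshaw and Liu (2025) prove lower bounds for decorrelated AdaGrad that diverge as its stabilizer vanishes, using hard instances under relaxed smoothness. The lower bound in our Theorem 3 holds on every generic quadratic.

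Cohen et al. (2022) observed that full-batch adaptive methods train at the edge of stability. Fong and Yang (2026) prove that RMSProp cannot stay uniformly below the edge on rank-one quadratics, and Loh et al. (2026) study its dynamics beyond the threshold. These works describe what a given learning rate does. Theorem 4 shows that every schedule which stays clear of the edge can fail. A semidefinite program also describes the preconditioner of RMSProp at the edge (Cohen et al., 2024). That program dominates $H$, whereas (1) dominates $H^{-1}$.

Lyapunov functions for RMSProp are given by Dimitrieski et al. (2026). The free geometric decay of $v_t$ once gradients are small is central to the account of loss spikes by Bai et al. (2025). The link between small-step Adam and sign descent is also known (Balles and Hennig, 2018; Ma et al., 2020). What Theorem 3 adds is the number of steps AvaGrad spends along the limiting path.

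We borrow two ideas. Rayleigh quotients decrease along homogeneous gradient flows (Hynd and Lindgren, 2017; Bungert and Burger, 2020), and our quotient is a counterpart for a discrete method with memory and delay. The avoidance of unstable fixed points follows Lee et al. (2016) and Panageas and Piliouras (2017).

## 4 A Monotone Quotient for Adaptive Methods

Consider the delayed method on a quadratic, with exact gradients and $\beta_1=\epsilon=0$. Writing $u=g/b$, one step is
$$g^+=g-cHu,\qquad b^+=b\,\phi(u),\qquad \phi(u)=\sqrt{\beta+(1-\beta)u^2}. \tag{3}$$
For $g\ne0$ and $b>0$, define
$$S=\sum_ib_i,\qquad P=\sum_i\frac{g_i^2}{b_i},\qquad F=g^\top H^{-1}g,\qquad y=\frac PS,\qquad R=\frac{SP}{F}.$$
The quotient $R$ is unchanged if $g$ or $b$ is rescaled. Its decrease is measured by
$$E=\frac cP\Big\|u-\frac PFH^{-1}g\Big\|_H^2,\qquad W=\frac1P\sum_ib_i\big(\phi(u_i)-\phi(\sqrt y)\big)^2 .$$

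**Theorem 1.** *Let $H\succ0$, and let the step (3) be $\sigma$-stable with $\sigma\le\beta^{3/2}/2$. Then $P^+-S^+\le\beta(P-S)$. If also $y\le2$, then*
$$R^+\le R\,\exp(-E/4-W).$$

*Proof.* See Appendix A. Both claims come from one scalar inequality, which accounts for $g$ and $b$ changing simultaneously. ∎

Since $S^+\ge\sqrt\beta S$, the first claim shows that $(y-1)_+$ contracts by a factor $\sqrt\beta$. Hence $y\le2$ holds from some step onward.

The term $E$ vanishes when the update points at the minimizer. The term $W$ vanishes when all entries of the update have the same magnitude. Both vanish only if the error $H^{-1}g$ is a multiple of a sign vector. As we show next, this leaves only finitely many directions for slow convergence.

## 5 AvaGrad without $\epsilon$: Fast or Never

With exact gradients and $\beta_1=\epsilon=0$, AvaGrad is a map on states $(w,b)\in\mathbb R^d\times(0,\infty)^d$. The *basin* of $w^\star$ is the set of initial states from which $w_t\to w^\star$.

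**Theorem 2.** *Let $f\in C^3(\mathbb R^d)$ satisfy $\|\nabla^2f\|\le M$. Let $w^\star$ be a local minimizer whose Hessian $H\succ0$ is generic. Run AvaGrad with exact gradients, $\beta_1=\epsilon=0$, and $0<\alpha\sqrt d\le\beta^{3/2}/(2M)$. Define $\alpha_c$ by (1).*

*(a) Outside a Lebesgue null set, every initial state in the basin of $w^\star$ satisfies*
$$\limsup_{t\to\infty}\|w_t-w^\star\|^{1/t}\le\sqrt\beta .$$

*(b) If $\alpha<\alpha_c$, the basin is a null set.*

*(c) If $\alpha>\alpha_c$, the basin contains a non-empty open set.*

*Proof.* See Appendix B. Theorem 1 forces the rescaled state $(w_t-w^\star,b_t)/S_t$ to converge along every trajectory in the basin. If the first component tends to zero, convergence is fast. Otherwise it tends to a multiple of a sign vector, and each such limit is unstable. When $\alpha<\alpha_c$, the limits of the first kind are unstable too. ∎

For strongly convex $f$, part (b) says that the loss almost always decreases to a value strictly above the minimum.

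For diagonal $H$, the threshold is $\alpha_c=(1-\sqrt\beta)\big(\frac1d\sum_iH_{ii}^{-2}\big)^{1/2}$. In general $\alpha_c\sqrt d\ge(1-\sqrt\beta)/\lambda_{\min}(H)$. So if $\beta=0.999$ and $M/\lambda_{\min}(H)\ge1000$, every learning rate in the range of the theorem fails.

The null sets refer to the pair $(w,b)$. With the usual initialization $v_0=0$, the first step is $w_2=w_1-\alpha\hat g_1$ for every $\epsilon>0$, and we use the same step at $\epsilon=0$. If $(w_1,\hat g_1)$ has a joint density, then so does $(w_2,b_2)$. Thus (a) and (b) apply almost surely to a random start whose first gradient carries arbitrarily small continuous noise. The next section needs no randomization.

## 6 The Price of a Small $\epsilon$

### 6.1 An Exact Iteration Count

Let $f(w)=\frac12w^\top Hw$ with $H\succ0$, and fix $w_1\neq0$. The *sign flow* is the unique Lipschitz solution of
$$\dot w=-u,\qquad u\in\partial\|\cdot\|_1(Hw),\qquad w(0)=w_1 .$$
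Along it $\frac{d}{d\tau}f=-\|Hw\|_1$, so $f$ decreases strictly and reaches zero in finite time. For $0\le\delta<f(w_1)$, let $\tau_\delta$ be the first time at which $f=\delta$, and set
$$K(\delta)=\int_0^{\tau_\delta}\big\|\mathbf 1-|u(\tau)|\big\|\,d\tau .$$
The integrand is the distance from the velocity to the nearest sign vector. For a run of (2), let $T_\delta=\inf\{t:f(w_{t+1})\le\delta\}$.

**Theorem 3.** *Fix $H$, $w_1$, $\beta$, $\beta_1\in[0,1)$ and $\delta\in(0,f(w_1))$. Let $m_0=v_0=0$ and $\epsilon>0$, and allow arbitrary errors $\|\hat g_t-g_t\|\le\nu$.*

*(a) For AvaGrad, as $\alpha$, $\epsilon$ and $\nu/\epsilon$ tend to zero at any relative speeds,*
$$\alpha\epsilon\sqrt d\;T_\delta\longrightarrow K(\delta).$$

*(b) Suppose $K(\delta)>0$. For any method (2), delayed or not, whose effective learning rates are at most $\bar a$,*
$$\liminf_{\bar a,\epsilon\to0}\ \bar a\,(\epsilon+\nu)\,T_\delta>0 .$$

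*(c) If $H$ is generic and $w_1$ is not a multiple of a sign vector, then $K(\delta)>0$ for all small $\delta$.*

*Proof.* See Appendix C. With small effective learning rates, $m_t/b_t$ is close to $g_t/(|g_t|+\epsilon)$. The distance from the latter to the nearest sign vector is $\epsilon\|1/(|g_t|+\epsilon)\|$, which approximates $\epsilon$ times AvaGrad's normalizer. We show that the velocities converge strongly, so that this distance passes to the limit. ∎

For example, take $f(w)=\frac12\|w\|^2$ and $w_1=(1,2)$. The flow has $u=(1,1)$ until time $1$, and then $u=(0,1)$ until time $2$. For $\delta<1/2$ this gives
$$T_\delta\sim\frac{1-\sqrt{2\delta}}{\sqrt2\,\alpha\epsilon}.$$
Gradient descent with step $\alpha$ needs only $O(\alpha^{-1}\log(1/\delta))$ steps.

The analysis of Savarese et al. (2019) takes $\alpha\propto1/\sqrt T$. Under that choice, Theorem 3 shows that a fixed small accuracy requires $T=\Omega(\epsilon^{-2})$. This is the horizon at which their bound becomes informative. The dependence on $\epsilon$ is therefore present on typical quadratics with exact gradients.

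### 6.2 Other Normalizations

Theorem 3(b) rules out any normalization that keeps the effective learning rates very small. The next result covers nearly the whole stable range. For $\beta=0.999$, it allows every $\sigma\le1.997$.

**Theorem 4.** *Run (2), delayed or not, on $f(w)=\frac12w^\top Hw$ with $H\succ0$, exact gradients, $\beta_1=0$, $\epsilon\ge0$ and $b_1>0$. Let $(c_t)$ be any sequence for which all steps are $\sigma$-stable, where $\mu:=2-\sigma\beta^{-3/2}>0$. Then*
$$\sum_{t=1}^T\|w_{t+1}-w_t\|_H\le\frac{2\,(P_1+S_1+d\epsilon T)}{\mu\,(1-\sqrt\beta)\,\min_{s\in\{\pm1\}^d}\|s\|_H}.$$

*Proof.* See Appendix D. Each step uses up a part of $P+S$ proportional to its length, and $\epsilon$ restores at most $d\epsilon$ per step. ∎

Take $H=\operatorname{diag}(1,\kappa^{-1})$, $w_1=(\kappa^{-1},1)$ and $v_0=g_1^2$. For fixed $\beta$ and $\sigma$, the bound is $O(\kappa^{-1}+\epsilon T)$, while $\|w_1\|_H\ge\kappa^{-1/2}$. For large $\kappa$, halving the loss therefore takes $\Omega(1/(\epsilon\sqrt\kappa))$ steps, and is impossible at $\epsilon=0$. The same holds for RMSProp with $v_0=0$, even if the schedule is chosen with full knowledge of the problem.

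## 7 Conclusion

Normalization bounds the learning rates from above, but $\epsilon$ has a second role: it stops one coordinate from taking the whole budget. Without it, AvaGrad generically converges only by outrunning its own memory, which sets the minimum learning rate (1). With a small $\epsilon$ and small steps, its running time is governed by the product $\alpha\epsilon$.

These results concern exact or nearly exact gradients. They do not conflict with the minibatch experiments of Savarese et al. (2019), since noise can keep $v_t$ away from zero. Theorem 2 leaves open momentum, larger learning rates, and the case $\alpha=\alpha_c$.

# Appendix

## A Proof of Theorem 1

**Lemma 1.** *Let $u,x\in\mathbb R$ and $k>0$. Put $q=\phi(u)$ and $\lambda=\phi(\sqrt k)$. Then*
$$\frac{\lambda(u-x)^2}{q}+\frac{kq}{\lambda}\le u^2+k-2ux+\lambda\beta^{-3/2}x^2-(q-\lambda)^2, \tag{4}$$
$$|q-\lambda|\ge\frac{\lambda-\sqrt\beta}{\sqrt k}\,\big||u|-\sqrt k\big| . \tag{5}$$

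*Proof.* Substituting $u^2=(q^2-\beta)/(1-\beta)$, and likewise for $k$, gives
$$Y:=u^2+k-\frac{\lambda u^2}q-\frac{kq}\lambda=\frac{(q-\lambda)^2}{1-\beta}\Big(1+\frac\beta{q\lambda}\Big). \tag{6}$$
In particular $Y-(q-\lambda)^2\ge\beta Y$. The right side of (4) minus its left side is therefore at least
$$\beta Y-\frac{2u(q-\lambda)}q\,x+\frac\lambda\beta\Big(\frac1{\sqrt\beta}-\frac1q\Big)x^2 .$$
The first and last coefficients are non-negative, so it suffices to check that
$$\frac{u^2(q-\lambda)^2}{q^2}\le Y\lambda\Big(\frac1{\sqrt\beta}-\frac1q\Big).$$
The two sides equal $\frac{(q-\lambda)^2(q-\sqrt\beta)}{(1-\beta)q}$ times $1+\frac{\sqrt\beta}q$ and $\frac\lambda{\sqrt\beta}+\frac{\sqrt\beta}q$, respectively. Since $\lambda\ge\sqrt\beta$, this proves (4).

For (5), note that $\phi$ is convex and increasing on $[0,\infty)$. Among its chords with one endpoint at $\sqrt k$, the chord from $0$ has the least slope. ∎

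**The first claim.** Stability is equivalent to $c\operatorname{diag}(b)^{-1}\preceq\sigma H^{-1}$. It gives
$$\theta:=\frac{cP}F\le\sigma,\qquad c\sum_i\frac{(He)_i^2}{b_i}\le\sigma\|e\|_H^2\quad\text{for all }e\in\mathbb R^d. \tag{7}$$
Apply (4) with $k=1$ and $x_i=c(Hu)_i/b_i$, and subtract $2q_i$ from both sides:
$$\frac{(u_i-x_i)^2}{q_i}-q_i\le\beta(u_i^2-1)-2u_ix_i+\beta^{-3/2}x_i^2 .$$
Multiplying by $b_i$, summing, and using (7) yields
$$P^+-S^+\le\beta(P-S)-(2-\sigma\beta^{-3/2})\,c\|u\|_H^2\le\beta(P-S).$$

**The second claim.** Let $e=u-(P/F)H^{-1}g$. Then $\langle e,g\rangle=0$ and $c\|e\|_H^2=PE$, so
$$g^+=(1-\theta)g-cHe,\qquad F^+=F\big((1-\theta)^2+\theta E\big),\qquad\|cu\|_H^2=F\theta(\theta+E). \tag{8}$$
Now put $x_i=c(He)_i/((1-\theta)b_i)$, so that $g_i^+=(1-\theta)b_i(u_i-x_i)$. We have
$$\sum_ib_iu_ix_i=\frac{PE}{1-\theta},\qquad\sum_ib_ix_i^2\le\frac{\sigma PE}{(1-\theta)^2}.$$
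Apply (4) with $k=y$, multiply by $b_i$, and sum:
$$\frac{\lambda P^+}{(1-\theta)^2}+\frac{yS^+}\lambda\le2P-\big(2-2\theta-\lambda\sigma\beta^{-3/2}\big)\frac{PE}{(1-\theta)^2}-PW .$$
Since $\theta\le1/2$ and $\lambda\le\sqrt2$, the bracket is at least $1/4$. By the AM–GM inequality, the left side is at least $\frac{2P}{1-\theta}\sqrt{P^+S^+/(PS)}$. Hence
$$P^+S^+\le(1-\theta)^2PS\,(1-E/8-W/2)^2\le(1-\theta)^2PS\,\exp(-E/4-W).$$
Dividing by $F^+\ge(1-\theta)^2F$ completes the proof. ∎

## B Proof of Theorem 2

Assume $w^\star=0$ and $f(0)=0$. Sections B.1–B.3 prove the following statement.

**Lemma 2.** *Along every trajectory with $w_t\to0$, we have $S_t\to0$, $b_t/S_t\to p$ with all $p_i>0$, and $w_t/S_t\to x$. Moreover, one of the following holds:*

*(i) $x=0$ and $S_{t+1}/S_t\to\sqrt\beta$;*

*(ii) $x$ is a non-zero multiple of a sign vector and $S_{t+1}/S_t\to\rho\in(\sqrt\beta,1)$.*

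Since $g_t\to0$, we have $S_t\to0$. If some $g_t=0$, the iterates stay at $0$ and $b_t$ is multiplied by $\sqrt\beta$ at each later step, so (i) holds. We therefore assume $g_t\ne0$ for all $t$. In B.1–B.3, $t$ is large and constants $C$ may depend on the trajectory.

### B.1 The dissipation is summable

Let $H_t$ be the average of $\nabla^2f$ on the segment $[w_t,w_{t+1}]$. Then $H_t\to H$ and $g_{t+1}=g_t-c_tH_tu_t$. Since $c_t\le\bar\alpha\min_ib_{t,i}$, this step is $\bar\alpha M$-stable for $H_t$.

Define $F_t,R_t,E_t,\theta_t$ using $H_t$. By Theorem 1, $y_t\le2$ eventually. With $\ell_t=\|w_{t+1}-w_t\|$ we have $\|H_{t+1}-H_t\|\le C(\ell_t+\ell_{t+1})$, so Theorem 1 also gives
$$\log R_{t+1}\le\log R_t-E_t/4-W_t+C(\ell_t+\ell_{t+1}). \tag{9}$$

Smoothness and local convexity give
$$\tfrac12\theta_tF_t\le f(w_t)-f(w_{t+1})\le\theta_tF_t,$$
and $F_t$ is comparable to $f(w_t)$. The lower bound implies $\theta_t\sqrt{F_t}\le C\big(\sqrt{f(w_t)}-\sqrt{f(w_{t+1})}\big)$. The upper bound implies $f(w_{t+1})\ge(1-C\theta_t)f(w_t)$. Since $0<f(w_t)\to0$, we conclude that
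$$\sum_t\theta_t\sqrt{F_t}<\infty,\qquad\sum_t\theta_t=\infty. \tag{10}$$

By (8), $\ell_t\le C\sqrt{F_t}(\theta_t+E_t)$. By Cauchy–Schwarz, $R_t\ge\|g_t\|_1^2/F_t\ge1/C$. Sum (9), and absorb the terms $C\sqrt{F_t}E_t$ into $E_t/8$, which is possible because $F_t\to0$. This gives $\sum_t(E_t+W_t)<\infty$, and then $\sum_t\ell_t<\infty$. Thus $\log R_t$ is bounded below and its upward increments are summable. In summary,
$$\sum_t\big(E_t+W_t+|R_{t+1}-R_t|\big)<\infty,\qquad R_t\to R_\infty\in(0,\infty). \tag{11}$$

### B.2 What the dissipation controls

We omit the index $t$ where possible. Choose $s\in\{\pm1\}^d$ with $s_ig_i=|g_i|$, and define
$$V=\frac1P\sum_ib_i(u_i-\sqrt y\,s_i)^2,\qquad z=\frac RS\,b,\qquad\zeta=\sqrt{\frac RF}\;g .$$
Both $z_t$ and $\zeta_t$ are bounded, and $\theta=h(z)$ by homogeneity of $h$. Let $\lambda=\phi(\sqrt y)$. Since $\lambda-\sqrt\beta=(1-\beta)y/(\lambda+\sqrt\beta)$, inequality (5) gives
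$$yV\le CW. \tag{12}$$

By Cauchy–Schwarz,
$$\big\|z-|\zeta|\big\|_1=\frac{\sqrt{SP}}F\sum_ib_i\big|\sqrt y-|u_i|\big|\le R\sqrt V.$$
With $e$ as in Appendix A, we also have $\sqrt y\,(s-H_t^{-1}\zeta)=e-(u-\sqrt y\,s)$. Take squared $H_t$-norms and multiply by $c/P$. Using stability and $cy/P=\theta/R$, we obtain the first inequality below. The second follows from the first and the preceding display:
$$\theta\,\|\zeta-H_ts\|^2\le C(E+V),\qquad\theta\,\big\|z-|H_ts|\big\|^2\le C(E+V). \tag{13}$$

Finally, Cauchy–Schwarz gives $\|b^+-\lambda b\|_1\le S\sqrt{yW}$. Therefore
$$\Big|\frac{S_{t+1}}{S_t}-\lambda_t\Big|\le\sqrt{y_tW_t},\qquad\|z_{t+1}-z_t\|\le C\sqrt{y_tW_t}+|R_{t+1}-R_t|. \tag{14}$$

### B.3 Convergence of the rescaled state

By (11) and (14), $z_{t+1}-z_t\to0$. The set $\Omega$ of limit points of $z_t$ is thus compact and connected. Let $\mathcal V=\{|Hs|:s\in\{\pm1\}^d\}$. As $H$ is generic, this finite set lies in the open positive orthant.

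Suppose $\Omega$ contains a point $z^*\notin\mathcal V$ of the open orthant. Take a closed ball $U$ around $z^*$ that lies in the open orthant and misses $\mathcal V$. For large $t$ with $z_t\in U$, the number $\theta_t=h(z_t)$ is bounded below, so (13) and $E_t\to0$ give $V_t\ge1/C$. Then $y_t\le CW_t$ by (12). By (11) and (14), the steps that $z_t$ takes from points of $U$ have finite total length. Since $z^*$ is a limit point, $z_t$ eventually stays in $U$ and converges to $z^*$.

If there is no such point, connectedness shows that $\Omega$ is a single point of $\mathcal V$ or lies in the boundary of the orthant. In the boundary case, $\theta_t\le\bar\alpha\min_iz_{t,i}\to0$. So in every case $\theta_t$ has a limit $\theta_\infty$, which is zero exactly in the boundary case.

Put $\rho=1-\theta_\infty$. From $y=RF/S^2$, together with (8), (11) and (14),
$$\frac1{y_{t+1}}=\frac{1+o(1)}{\rho^2}\Big(\frac\beta{y_t}+1-\beta\Big).$$
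Compare this with affine recursions having constant coefficients. If $\rho^2>\beta$, then $1/y_t$ converges to the fixed point. Otherwise $1/y_t\to\infty$. Hence
$$y_t\to y_\infty=\frac{(\rho^2-\beta)_+}{1-\beta}.$$

In the boundary case $y_\infty=1$, so $\sum_tV_t<\infty$ by (12). Then (13) and $\sum_t\theta_t=\infty$ force $\Omega$ to meet $\mathcal V$, a contradiction. Thus $\theta_\infty>0$, and $b_t/S_t=z_t/R_t$ converges to some $p>0$.

Now $g_t/S_t=\sqrt{y_t}\,\zeta_t/R_t$ and $w_t=H^{-1}g_t+o(\|g_t\|)$. Also $S_{t+1}/S_t\to\phi(\sqrt{y_\infty})$ by (14). If $y_\infty=0$, this gives (i).

If $y_\infty>0$, then $V_t\to0$, and (13) gives $\zeta_t-Hs_t\to0$. By (8) and (11), $\zeta_{t+1}-\zeta_t\to0$, so $s_t$ is eventually constant. This gives (ii) and proves Lemma 2. ∎

### B.4 Unstable limits

Use the coordinates $(x,p,S)=(w/S,b/S,S)$, with $p$ in the open simplex. Let
$$\gamma=\int_0^1\nabla^2f(rSx)\,x\,dr,\qquad x'=x-h(p)\frac\gamma p,\qquad p'=\sqrt{\beta p^2+(1-\beta)\gamma^2}.$$
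One step of AvaGrad is
$$\mathcal T(x,p,S)=\big(x'/\|p'\|_1,\ p'/\|p'\|_1,\ S\|p'\|_1\big).$$
This formula defines a $C^1$ map for all real $S$, and it preserves $\{S=0\}$. By continuity, each limit $(x,p,0)$ in Lemma 2 is a fixed point. Call a fixed point *unstable* if $D\mathcal T$ has an eigenvalue of modulus greater than $1$ there. Write $A=\operatorname{diag}(h(p)/p)$.

**Limits of type (i) are unstable if $\alpha<\alpha_c$.** At $(0,p,0)$, the derivative preserves the $x$-directions and acts on them by $(I-AH)/\sqrt\beta$. The diagonal of $A$ has norm $\alpha\sqrt d$, so (1) gives $A\not\succeq(1-\sqrt\beta)H^{-1}$. Hence $AH$ has an eigenvalue below $1-\sqrt\beta$, as required.

**Limits of type (ii) are always unstable.** On $\{S=0\}$ we have $\gamma=Hx$, and $\mathcal T$ is the action on rays of the homogeneous map $G(\gamma,p)=(\gamma-HA\gamma,\,p')$. At the fixed point, $G(\gamma,p)=\rho(\gamma,p)$. The derivative of the action on rays is $DG/\rho$ modulo the radial direction.

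By genericity, $\Gamma=\operatorname{diag}(\gamma)$ is invertible. The matrix $J=\Gamma^{-1}HA\Gamma$ is diagonalizable with positive eigenvalues, and $J\mathbf 1=(1-\rho)\mathbf 1$. Write tangent vectors as $(\gamma\xi,\,p\chi)$. Using $(1-\beta)\gamma^2=(\rho^2-\beta)p^2$, we find that $DG$ acts by
$$\xi'=\xi-J(\xi-\chi)-(1-\rho)\,l(\chi)\mathbf 1,\qquad\chi'=\Big(\rho-\frac\beta\rho\Big)\xi+\frac\beta\rho\,\chi,$$
where the linear form $l(\chi)$ is the relative variation of $h$.

The plane spanned by $(\mathbf 1,0)$ and $(0,\mathbf 1)$ is invariant and contains the radial direction. Since $d\ge2$, the matrix $J$ has an eigenvalue $k$ on $\mathbb R^d/\mathbb R\mathbf 1$. Modulo the plane, it contributes the block
$$\begin{pmatrix}1-k&k\\ \rho-\beta/\rho&\beta/\rho\end{pmatrix}.$$
The characteristic polynomial of this block takes the value $-(1-\rho)(\rho-\beta/\rho)<0$ at $\rho$. The block therefore has an eigenvalue greater than $\rho$, and the fixed point is unstable.

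### B.5 Proof of (a) and (b)

We show that the initial states whose orbits converge to unstable fixed points form a null set.

At such a point, split the tangent space as $X^u\oplus X^{cs}$, where $X^u\ne0$ corresponds to the eigenvalues of modulus greater than $1$. In suitable norms, the derivative expands $X^u$ by at least $k_2$ and has norm at most $k_1$ on $X^{cs}$, where $1<k_1<k_2$. Use the maximum of these norms on the sum. On a small closed ball, the nonlinear part of $\mathcal T$ has Lipschitz constant below $(k_2-k_1)/2$.

Consider two orbits in this ball. If the $X^u$-component of their difference is at least as large as the other component, it remains so and grows by a factor of at least $(k_1+k_2)/2$ per step. So the closed set of points whose orbits never leave the ball meets each translate of $X^u$ at most once. By Fubini's theorem it is null.

The interiors of countably many such balls cover all unstable fixed points. It remains to check that preimages of null sets under one AvaGrad step are null. Use the coordinates $(w,v)$ with $v=b^2$. For fixed $w$, the Jacobian determinant is real-analytic in $v$. At $v=r\mathbf 1$ with $r\to\infty$, it tends to $\beta^d\det(I-\alpha\nabla^2f(w))\ne0$. It is therefore non-zero almost everywhere, and the inverse function theorem gives the claim.

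By Lemma 2 and B.4, almost every state in the basin is of type (i). For these states, $\|w_t\|=o(S_t)$ and $S_t^{1/t}\to\sqrt\beta$, which proves (a). If $\alpha<\alpha_c$, both types of limit are unstable, which proves (b).

### B.6 Proof of (c)

Let $a^*$ attain the minimum in (1). Its entries are positive. Take $p^*\propto1/a^*$ in the simplex. At $p^*$,
$$A=\frac\alpha{\alpha_c}(1-\sqrt\beta)\operatorname{diag}(a^*)\succ(1-\sqrt\beta)H^{-1}.$$
The matrix $I-AH$ is self-adjoint for the $H$-inner product, with spectrum in $[1/2,\sqrt\beta)$. So there is $k<1$ such that, near $(0,p^*,0)$,
$$\|x^+\|_H\le k\|x\|_H,\qquad|S^+|\le k|S|,\qquad\|p^+-p\|\le C\|x\|_H .$$
Summing the geometric series shows that orbits from a smaller neighborhood stay in this one. Those with $S>0$ form an open set of initial states for which $w_t=S_tx_t\to0$. ∎

## C Proof of Theorem 3

We use the following facts (Brezis, 1973, Theorems 3.1 and 3.2). For a continuous convex function $\Phi$ on a Hilbert space, the inclusion $\dot g\in-\partial\Phi(g)$ has a unique Lipschitz solution from every point. The norm of its right derivative is non-increasing, and $\frac d{d\tau}\Phi(g)=-\|\dot g\|^2$ almost everywhere.

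Take $\Phi=\|\cdot\|_1$ and the inner product given by $H^{-1}$. This yields the sign flow, with $g=Hw$. Its speed is $\|u\|_H$, and
$$\frac d{d\tau}\|g\|_1=-\|u\|_H^2. \tag{15}$$
Below, $C$ depends only on the quantities fixed in the theorem, and $\epsilon\le1$.

### C.1 Comparison with a memoryless method

Consider the first $N$ steps of a run with $a_{t,i}\le\bar a$. Put
$$L=\sum_{t\le N}c_t,\qquad\Lambda=\sum_{t\le N}\|g_{t+1}-g_t\|_1,\qquad r_t=|m_t-g_t|+\big|b_t-|g_t|-\epsilon\big| .$$
Set $g_t=\hat g_t=0$ for $t\le0$. Then $m_t$ is a weighted mean of past observations and $\sqrt{v_t}$ is a weighted root mean square, both with geometric weights summing to one. By the triangle inequality, $r_t\le C\sum_{j\ge0}k^j|\hat g_{t-j}-g_t|$ for some $k<1$, with or without the delay. Also
$$\sum_{t\le N}\|\hat g_{t-j}-g_t\|_1\le j(\|g_1\|_1+\Lambda)+\sqrt d\,\nu N .$$
Hence $\sum_{t\le N}\|r_t\|_1\le C(1+\Lambda+\nu N)$.

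Let $\psi(x)=x/(|x|+\epsilon)$, so that $1-|\psi(x)|=\epsilon/(|x|+\epsilon)$. In each coordinate,
$$c_t\Big|\frac{m_t}{b_t}-\psi(g_t)\Big|\le\bar a\,r_t,\qquad\big|\epsilon a_t-c_t(1-|\psi(g_t)|)\big|\le\bar a\,r_t,\qquad c_t\le\bar a\,(|g_t|+\epsilon+r_t).$$
Moreover, $|\psi(x')-\psi(x)|\le2\min\{1,|x'-x|/(|x|+\epsilon)\}$. For $x'$ between $g_{t,i}$ and $g_{t+1,i}$, this gives
$$c_t|\psi(x')-\psi(g_{t,i})|\le2\bar a\,\big(|g_{t+1,i}-g_{t,i}|+r_{t,i}\big).$$

Interpolate the iterates linearly, letting step $t$ last for time $c_t$. Call the resulting path $\tilde w$, and put $\tilde g=H\tilde w$ and $\tilde u=\psi(\tilde g)$. With $\omega=C\bar a(1+\Lambda+\nu N)$, the estimates above give
$$\int_0^L\|\dot{\tilde w}+\tilde u\|\le\omega,\qquad\Big|\epsilon\sum_{t\le N}\|a_t\|-\int_0^L\big\|\mathbf 1-|\tilde u|\big\|\Big|\le\omega,\qquad\max_{t\le N}c_t\le\omega. \tag{16}$$
Since $|\tilde u_i|\le1$, the first of these also gives $\Lambda\le C(L+\omega)$.

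### C.2 Passing to the limit

**Lemma 3.** *Take a sequence of runs and finite stopping indices $N\le T_\delta$, such that $\bar a$, $\epsilon$ and $\bar a\nu N$ tend to zero. Along a subsequence, $L\to\bar\tau\le\tau_\delta$ and*
$$\epsilon\sum_{t\le N}\|a_t\|\longrightarrow\int_0^{\bar\tau}\big\|\mathbf 1-|u|\big\|\,d\tau .$$
*If $N=T_\delta$ eventually along that subsequence, then $\bar\tau=\tau_\delta$.*

*Proof.* For now, stop each run earlier if the elapsed time exceeds $\tau_\delta+1$. Then $L\le\tau_\delta+1+\omega$, so $\omega\le C\bar a(1+\omega+\nu N)$. Hence $\omega\to0$ and the paths are uniformly bounded.

Since $x\psi(x)\ge|x|-\epsilon$ and $u_ig_i=|g_i|$, we have $\langle\tilde g-g,\tilde u-u\rangle\ge-d\epsilon$. Differentiating $\|\tilde w-w\|_H^2$ and using (16) gives
$$\sup_{[0,L]}\|\tilde w-w\|_H^2\le C(\epsilon+\omega)\to0 .$$
Pass to a subsequence with $L\to\bar\tau$. As $f(w_N)>\delta$ and $c_N\to0$, we get $\bar\tau\le\tau_\delta$. The extra stopping rule is thus eventually inactive. If $N=T_\delta$, then also $f(w_{N+1})\le\delta$, so $\bar\tau=\tau_\delta$.

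Extend $\tilde u$ by zero after $L$, and replace $u$ by zero after $\bar\tau$. The functions $\tilde u$ are bounded, and their primitives converge uniformly to that of $u$. So $\tilde u\to u$ weakly in $L^2$.

Let $\Phi_\epsilon(g)=\sum_i\int_0^{g_i}\psi$, which tends to $\|g\|_1$ locally uniformly. By the chain rule, (16) and (15),
$$\int\|\tilde u\|_H^2=\Phi_\epsilon(g_1)-\Phi_\epsilon(\tilde g(L))+O(\omega)\longrightarrow\|g_1\|_1-\|g(\bar\tau)\|_1=\int\|u\|_H^2 .$$
Weak convergence together with convergence of norms gives $\tilde u\to u$ strongly in $L^2$. The lemma now follows from the second estimate in (16). ∎

### C.3 Proof of (a), (b) and (c)

**(a)** Here $\|a_t\|=\bar\alpha$, and we take $\bar a=\bar\alpha$. Given any sequence of parameters as in the statement, let
$$N=\min\Big\{T_\delta,\ \Big\lceil\frac{K(\delta)+1}{\bar\alpha\epsilon}\Big\rceil\Big\}.$$
Then $\bar\alpha\nu N\to0$. By Lemma 3, along a subsequence $\bar\alpha\epsilon N$ has a limit that is at most $K(\delta)$. So $N=T_\delta$ eventually, and the limit equals $K(\delta)$. Every sequence has such a subsequence, which proves (a).

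**(b)** Suppose $\bar a(\epsilon+\nu)T_\delta\to0$ along some sequence. Lemma 3 applies with $N=T_\delta$. Since $\|a_t\|\le\sqrt d\,\bar a$, it gives $K(\delta)=0$, a contradiction.

**(c)** As $K(\delta)\to K(0)$ when $\delta\to0$, it suffices to show that $K(0)=0$ forces $w_1$ to be a multiple of a sign vector.

If $K(0)=0$, then $u\in\{\pm1\}^d$ almost everywhere on $[0,\tau_0]$. The speed is non-increasing and takes finitely many values almost everywhere. It therefore equals a constant $k$ on some interval $(\tau',\tau_0)$. On this interval, (15) gives $\|g\|_1=k^2(\tau_0-\tau)$, and integrating $\dot f=-\|g\|_1$ gives $\|w\|_H=k(\tau_0-\tau)$.

The distance to the origin thus equals the remaining length of the path. So the path is straight: $w(\tau)=(\tau_0-\tau)s$ on $[\tau',\tau_0]$ for a sign vector $s$. Take the least $\tau'\ge0$ for which this formula holds. Since $s\in\partial\|\cdot\|_1(Hs)$ and $Hs$ has no zero entry, we have $u=s$ in a neighborhood of $\tau'$. Hence $\tau'=0$ and $w_1=\tau_0s$. ∎

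## D Proof of Theorem 4

Fix a step, and put $u=g/b$, $x=cHu/b$ and $q=\phi(u)$. Let $q'=q$ for the delayed method and $q'=\phi(u-x)$ for the undelayed one. Since $b\ge\epsilon$, the triangle inequality gives $bq'\le b^+\le bq'+\epsilon$ in both cases.

We claim that, in each coordinate,
$$\frac{(u-x)^2}{q'}+q'\le u^2+1-2ux+\beta^{-3/2}x^2-(q-1)^2 . \tag{17}$$
For the delayed method, this is (4) with $k=1$. For the undelayed method, (6) bounds the left side by $(u-x)^2+1-(q'-1)^2/(1-\beta)$. Since $\phi$ is $\sqrt{1-\beta}$-Lipschitz,
$$(q-1)^2\le\frac{(q'-1)^2}{1-\beta}+\frac{(q-q')^2}\beta\le\frac{(q'-1)^2}{1-\beta}+\frac{1-\beta}\beta\,x^2 .$$
As $\beta^{-1}\le\beta^{-3/2}$, inequality (17) follows.

Multiply (17) by $b_i$, sum, and use (7):
$$P^++S^+\le P+S+d\epsilon-D,\qquad D=\mu c\|u\|_H^2+\sum_ib_i(q_i-1)^2 .$$
Let $s$ be a sign vector with $s_iu_i=|u_i|$. By (5) with $k=1$, and by stability with $\sigma<2$,
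$$D\ge\mu c\|u\|_H^2+\tfrac12(1-\sqrt\beta)^2\,c\|u-s\|_H^2 .$$
Thus $D\ge\mu c\|u\|_H^2$, and also $D\ge\sqrt{2\mu}\,(1-\sqrt\beta)\,c\|u\|_H\|u-s\|_H$. Since $\mu\le2$,
$$c\|u\|_H\|s\|_H\le c\|u\|_H^2+c\|u\|_H\|u-s\|_H\le\frac{2D}{\mu(1-\sqrt\beta)} .$$
The length of the step is $c\|u\|_H$, and $\sum_{t\le T}D_t\le P_1+S_1+d\epsilon T$. Summing over $t$ completes the proof. ∎
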